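# Which Classifiers Make PPO-Clip Globally Optimal? A Characterization for Arbitrary Update Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective of PPO-Clip is a hinge loss whose classifier is the probability ratio minus one. Huang et al. (2024) proposed varying this classifier, and proved tabular convergence for three choices under the assumption that every state-action pair is updated infinitely often. We determine which classifiers converge, within a class containing all of their examples. The answer depends only on the sensitivity $g(p)$ of the classifier at an action of probability $p$.

(i) If pairs are updated infinitely often in an arbitrary order, convergence is guaranteed exactly when $g(p)/\log(1/p)\to\infty$ as $p\to0$.

(ii) If states are visited infinitely often in an arbitrary order and actions are drawn from the policy, convergence is guaranteed exactly when $1/g$ is affine and positive on $[0,1]$. Thus the standard ratio $\pi/\pi_t$ can fail, even with exact advantages, while $(\pi+\lambda)/(\pi_t+\lambda)$ converges for every $\lambda>0$.

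(iii) If the batches are the policy's own episodes, both ratios converge with no exploration assumption.

No classifier in the class satisfies both (i) and (ii).

## 1 Introduction

Proximal Policy Optimization with a clipped objective (PPO-Clip; Schulman et al. 2017) updates a policy on a batch of state-action pairs. In applications, curricula, replay buffers or asynchronous workers may decide which states enter the batch. Tabular Q-learning tolerates such choices: with suitable step sizes, it converges in any order that updates every pair infinitely often (Tsitsiklis 1994).

Less is known for policy optimization. Laroche and Tachet des Combes (2021) allow general state weightings in exact policy gradient updates. Mei et al. (2022) prove that natural policy gradient with sampled actions and a value baseline converges when all states are sampled at rates bounded away from zero. Huang et al. (2024) write PPO-Clip as a hinge loss and introduce subtraction, logarithmic and square-root alternatives to its ratio classifier. Their tabular theorems cover the ratio, logarithm and square root, but not subtraction. They assume infinite visitation of every pair, although their algorithm collects its own data. (Appendix F discusses further related work.) This leads to a question: *which classifiers are globally optimal in every update order, and does the answer change when the policy must supply the actions?*

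We answer both parts. The two sets of convergent classifiers turn out to be disjoint.

**Our Contributions.**

- For arbitrary orders of pairs, we find the exact threshold for convergence (Theorem 1). Subtraction lies below it, so the tabular theorem of Huang et al. cannot be extended to that classifier.
- For on-policy actions and arbitrary orders of states, we show that, up to a constant factor, a one-parameter family of sensitivities converges and all others fail (Theorem 2).
- For on-policy episodes, we prove the infinite visitation that Huang et al. assume, for all four of their classifiers (Theorem 3). The initial distribution may be a single state.

| Classifier | $g(p)$ | Any order of pairs | On-policy actions, any order of states | On-policy episodes |
|---|---|---|---|---|
| ratio, log, root | $1/p$ | converges (Huang et al.) | can fail | converges |
| subtraction | $1$ | can fail | converges | converges |
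| smoothed ratio | $1/(p+\lambda)$ | can fail | converges | converges |
| another smoothing | $1/\sqrt{p^2+\lambda^2}$ | can fail | can fail | not determined |

## 2 Preliminaries

**Markov Decision Processes.** We consider finite MDPs with rewards in $[0,1]$ and a fixed discount $\gamma\in(0,1)$. Action sets may depend on the state. Put $H=1/(1-\gamma)$. We write $V_t,Q_t,A_t$ for the value, action-value and advantage functions of the $t$-th policy $\pi_t$, and $V^*$ for the optimal value. The initial policy is strictly positive.

**Batches.** Iteration $t$ uses a set $\mathcal D_t$ of state-action pairs. As in the tabular analysis of Huang et al., the pairs in a batch have distinct states and their advantages are exact. Let $\mathcal F_t$ be the history before $\mathcal D_t$ is drawn. We distinguish three regimes.

- *Covering batches.* Almost surely, every pair appears infinitely often.
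- *On-policy batches.* Almost surely, every state appears infinitely often, and for some $\mathcal F_t$-measurable $\nu_t(s)\in[0,1]$,
$$\mathbb P\big((s,a)\in\mathcal D_t\mid\mathcal F_t\big)=\nu_t(s)\,\pi_t(a|s).\tag{1}$$
- *Episodic batches.* An episode of $\pi_t$ starts from a distribution $\mu$ and ends with probability $1-\gamma$ after each step. The batch keeps the first pair seen at each visited state. Every state is reachable from the support of $\mu$.

Episodic batches satisfy (1), with $\nu_t(s)$ the probability of visiting $s$. Infinite visitation is not assumed for them.

**Notations.** We write $x^\pm=\max(\pm x,0)$, and omit the state when it is fixed.

## 3 Generalized PPO-Clip Classifiers

Given a classifier $f$ and a margin $\epsilon>0$, iteration $t$ forms the loss
$$\sum_{(s,a)\in\mathcal D_t}|A_t(s,a)|\,\max\Big\{0,\ \epsilon-\operatorname{sign}(A_t(s,a))\,f\big(\pi(a|s),\pi_t(a|s)\big)\Big\}.$$
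Starting at $\pi_t$, it takes $K$ steps of entropic mirror descent (EMDA; Beck and Teboulle 2003) with step size $\eta$. Each step multiplies every probability by $\exp(-\eta\,\partial)$, where $\partial$ is the corresponding partial derivative, and renormalizes. The derivative at the kink is taken to be zero. This is the tabular algorithm of Huang et al., with the batch summed instead of averaged. Our counterexamples use one pair per batch, where the two conventions agree.

We study classifiers
$$f(x,p)=\varphi\big(g(p)(x-p)\big)$$
with an increasing *link* $\varphi$ and a *sensitivity* $g$. With $g(p)=1/p$, the links $z$, $\log(1+z)$ and $\sqrt{1+z}-1$ give the ratio, log and root classifiers. With the identity link, $g=1$ gives subtraction, and $g(p)=1/(p+\lambda)$ gives the *smoothed ratio* $(x+\lambda)/(p+\lambda)-1$.

**Assumption 1 (Regularity).** We have $\varphi(0)=0$, and $\varphi$ is $C^2$ with $\varphi'>0$ on an interval $[z_-,z_+]$ with $\varphi(z_\pm)=\pm\epsilon$. The function $g$ is positive and $C^1$ on $(0,1]$. As $p\to0$, the ratio $g(p)/\log(1/p)$ has a limit in $[0,\infty]$, and $g(p)=p^{-\alpha+o(1)}$ for some real $\alpha$, called the *order* of $g$.

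All the examples satisfy this assumption, provided $\epsilon<1$ for the root. It is in force throughout, and $\eta>0$, $K\ge1$ and $\epsilon$ are otherwise arbitrary.

Write $\pi_t(a|s)=e^{\theta_t(s,a)}/Z_t(s)$, where $Z_t(s)=\sum_ae^{\theta_t(s,a)}$.

**Proposition 1 (One Iteration).** *An iteration adds a number $F$ to the logit $\theta(s,a)$ of each pair in the batch and leaves all other logits unchanged. Here $F$ depends only on $p=\pi_t(a|s)$ and $A=A_t(s,a)$. Put*
$$u=p(e^F-1),\qquad I=\frac{uA}{1+u}.$$
*There are constants $c_1,c_2,\kappa>0$ such that:*

*(a) $F$ has the sign of $A$, and $c_1g(p)|A|\le|F|\le c_2g(p)|A|$.*

*(b) $V_t$ is nondecreasing, $I\ge0$, and the sum of $I$ over all updates at a state is at most $H$.*

*(c) $|F-\kappa g(p)A|\le c_2\,g(p)^2I$.*

The proof is in Appendix A. By (b), the limits $V_\infty,Q_\infty,A_\infty$ exist on every sample path. Call a pair *good*, *tied* or *bad* according as $A_\infty(s,a)$ is positive, zero or negative. If no pair is good, then $V_\infty$ dominates its Bellman optimality update, so $V_\infty=V^*$.

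A classifier is *convergent* for a regime if $V_t\to V^*$ almost surely for every MDP, initial policy and batch process in that regime.

## 4 PPO-Clip with Covering Batches

**Theorem 1 (Arbitrary Order of Pairs).** *A classifier is convergent for covering batches if and only if $g(p)/\log(1/p)\to\infty$ as $p\to0$. Otherwise it fails on a four-state MDP, from the uniform policy, under a deterministic schedule.*

The proof is in Appendix B. Above the threshold, one update lifts a good action to constant probability, however rare it was. This is the mechanism Huang et al. found for $g(p)=1/p$. Below the threshold, two inferior actions can take turns being slightly better than each other. Their logits then rise without bound, and occasional updates of the optimal action never catch up.

## 5 PPO-Clip with On-Policy Batches

### 5.1 Arbitrary Order of States

**Theorem 2 (Characterization).** *A classifier is convergent for on-policy batches if and only if*
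$$g(p)=\frac{g_0}{1+bp}\qquad\text{for some }g_0>0,\ b>-1.\tag{2}$$
*If (2) fails, there is an MDP with at most seven states and a state $s$ with the following property. For a suitable initial policy and order of states, with probability arbitrarily close to one,*
$$V^*(s)-V_t(s)\ge\gamma/8\qquad\text{for all }t.$$
*If $\alpha\neq0$, this event can also be given positive probability from the uniform policy.*

For the ratio, log and root classifiers, four states suffice. Appendices C and D prove the two directions. The sensitivities in (2) are bounded, which gives the following consequence.

**Corollary 1.** *No classifier is convergent for both covering and on-policy batches.*

### 5.2 The Policy's Own Episodes

**Theorem 3 (Automatic Exploration).** *Suppose that (2) holds, or that $\alpha>0$ and $p\,g(p)$ is bounded. With episodic batches, almost surely every pair is updated infinitely often and $V_t\to V^*$.*

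The proof is in Appendix E. The advantage of a tied action is controlled by the probability of meeting a bad pair downstream. An episode that meets such a pair also has a chance to correct it. For $\alpha>0$, these corrections are strong enough that $Z_t(s)$ grows more slowly than every power of the number of visits to $s$. No action can then be abandoned.

### 5.3 Understanding the Affine Condition

Informally, (2) comes from a conservation law. For small advantages, the mean change of a logit is proportional to $\pi_ag(\pi_a)A_a$. Since $\sum_a\pi_aA_a=0$, the mean motion satisfies
$$\sum_a\frac{d\theta_a}{g(\pi_a)}=0.\tag{3}$$
Under (2), this says that $\sum_a\theta_a+b\log Z$ is constant. A group of inferior actions therefore cannot all rise together.

Every other sensitivity fails in one of three ways.

- If $\alpha<0$, rare actions move too little to recover.
- If $\alpha>0$, a rare and slightly better action overshoots, making the optimal action rarer still.
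- If $\alpha=0$ and (2) fails, the constraint (3) is not integrable. Steering the inferior actions around a closed loop restores their relative probabilities but raises all their logits.

## 6 Concluding Remarks

Whether PPO-Clip converges in every update order is decided by the sensitivity of its classifier. The link, clipping range, step size and number of EMDA steps play no part. Our results are tabular and asymptotic, and they use exact advantages and distinct states within a batch. The counterexamples of Theorem 2 with $\alpha\ge0$ choose states adaptively, so they say nothing about how often failure occurs in practice. For episodic batches we give sufficient conditions only.

# Appendix

## A Proof of Proposition 1 and Supporting Lemmas

*Proof of Proposition 1.* At a state in the batch, only the selected action has a nonzero partial derivative. Let $p_k$ be its probability after $k$ EMDA steps, and put $z_k=g(p)(p_k-p)$. The sequence $p_k$ is monotone in the direction of $A$, so
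$$F=\eta A\,g(p)\sum_{k<K}\chi(z_k),\qquad \chi(z)=\varphi'(z)\mathbf 1\{z_-<z<z_+\}.$$
The function $\chi$ is bounded and nonnegative, and $\chi(z_0)=\varphi'(0)>0$. This proves (a).

The update multiplies $Z$ by $1+u$ and gives $\pi_{t+1}=(\pi_t+u\delta_a)/(1+u)$. Hence $\langle\pi_{t+1},A_t\rangle=I\ge0$. At states outside the batch this inner product is zero. The performance difference lemma (Kakade and Langford 2002) gives
$$V_{t+1}(s)-V_t(s)=\mathbb E^{\pi_{t+1}}_s\sum_k\gamma^kA_t(s_k,a_k)\ge\langle\pi_{t+1}(\cdot|s),A_t(s,\cdot)\rangle,$$
and (b) follows.

Finally, $|\chi(z)-\varphi'(0)|\le C|z|$ for all $z$, and
$$|A|\,|p_k-p|\le|A|\,|p_K-p|=(1-p)I.$$
This proves (c) with $\kappa=K\eta\varphi'(0)$. ∎

**Lemma 1 (Martingale Facts).** *Let $X_t\ge0$ be $\mathcal F_{t+1}$-measurable with finite conditional mean $m_t$, and put $M_T=1+\sum_{t\le T}m_t$. The following hold almost surely.*

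*(a) If the $X_t$ are uniformly bounded, then $(1+\sum_{t\le T}X_t)/M_T$ is bounded away from $0$ and $\infty$.*

*(b) For each $\delta>0$, $\sum_{t\le T}X_t=O(M_T^{1+\delta})$.*

*(c) A martingale with bounded increments does not tend to $+\infty$.*

*Proof.* Part (a) is the conditional Borel–Cantelli lemma in the form of Freedman (1973). Part (c) follows from Durrett (2019, Theorem 4.3.1). For (b),
$$\mathbb E\sum_t X_t/M_t^{1+\delta}=\mathbb E\sum_t m_t/M_t^{1+\delta}\le1/\delta,$$
and $M_t$ is nondecreasing. ∎

**Conventions for counterexamples.** Rewards are one minus *costs*. There is an absorbing sink with one action of cost zero, and there are no other cycles. Every state has an action of cost zero. Thus $V^*\equiv H$, the gap $V^*-V_t$ is the expected discounted cost, and updating a state does not change its own action values. The sink is updated once per round, with no effect. We write $w_a=e^{\theta(a)}$.

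A *clock of cost $c$* is a state with two actions, of costs $0$ and $c$, both leading to the sink. Its *reading* is the probability of the costly action. Updating either action lowers the reading.

**Lemma 2 (Pushing).** *In such an MDP, updating an action of positive advantage repeatedly sends its weight to infinity.*

We call this *pushing* the action.

*Proof.* The quantity $ZA(a)=\sum_{a'}w_{a'}(Q(a)-Q(a'))$ does not depend on $w_a$, so it stays positive. If $w_a$ remained bounded, Proposition 1(a) would bound the increments $F$ away from zero, a contradiction. ∎

**Lemma 3 (Clocks).** *Let $\beta>\alpha\ge0$ and let $y$ be sufficiently small. Suppose a clock of cost $1$ has a reading in $(y/2,1/2]$. Whichever actions are updated, after finitely many updates it first reaches a reading $y'\le y/2$, and $y'\ge\exp(-y^{-\beta})$.*

*Proof.* While the reading lies in $[y/2,1/2]$, each update lowers its log-odds by an amount bounded away from zero. That amount is at most $c_2\max_{p\ge y/2}g(p)\le y^{-\alpha-o(1)}$. ∎

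## B Proof of Theorem 1

**Lemma 4 (Good Pairs).** *If $g(p)/\log(1/p)\to\infty$, then on every sample path each good pair is updated finitely often.*

*Proof.* For a good pair, eventually $A_t\ge\delta$ for some $\delta>0$. Each later update has
$$u\ge\inf_{0<p\le1}p\big(e^{c_1\delta g(p)}-1\big)>0,$$
because the function inside the infimum is positive, continuous and tends to infinity at $0$. So $I$ is bounded away from zero on these updates. Proposition 1(b) allows only finitely many. ∎

With covering batches there is therefore no good pair, which proves sufficiency.

For necessity, define the MDP $\mathcal M(c)$, $0<c\le1$. It has a sink, two clocks of cost $c$ with readings $y_1,y_2$, and a *hub* with actions $*,1,2$. Action $*$ costs $0$ and leads to the sink. Action $i$ costs $\Delta=\gamma c/4$ and leads to clock $i$. Put $\ell_i=\gamma cy_i$. For $\{i,j\}=\{1,2\}$,
$$ZA(i)=w_j(\ell_j-\ell_i)-w_*(\Delta+\ell_i).\tag{4}$$

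If $g(p)/\log(1/p)$ has a finite limit, then $g(p)\le M\log(e/p)$ on $(0,1]$ for some $M$. Choose $c$ with $c_2Mc\le1/2$, and start from the uniform policy. Since $A(*)\le c$, an update of $*$ replaces $w_*$ by at most $(eZw_*)^{1/2}$.

A round starts with an index $j$ such that $w_*\Delta<w_j\ell_j$. This holds initially. Let $i$ be the other index.

1. Update both actions of clock $i$, then push its free action until (4) is positive.
2. Push action $i$ at the hub, making at least one update.
3. Update $*$ once.

The weight of $*$ after step 3 is $O(\sqrt{w_i})$ as the length of step 2 grows. We can therefore make step 2 long enough that the round ends with $w_*\Delta<w_i\ell_i$ and $w_*\le w_i$. The next round exchanges $i$ and $j$.

Every pair is updated infinitely often, while the gap at the hub is at least $\Delta/2$ after every round. ∎

## C Proof of Theorem 2: Sufficiency

**Lemma 5.** *Assume (1) and (2). Almost surely, at every state that appears infinitely often, every action is updated infinitely often and no action is good.*

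Sufficiency follows at once from this lemma.

*Proof.* Fix a state $s$ and work on the event that it appears infinitely often. The function $g$ is bounded above and away from zero. Hence $|F|\le\bar F$ for a constant $\bar F$, and $I$, $pF^2$ and $pA^2$ agree up to constant factors.

An update changes $\log Z$ by $\log(1+u)=pF+O(I)$. By Proposition 1(c), with $\kappa'=\kappa g_0$,
$$F+b\log(1+u)=(1+bp)F+O(I)=\kappa'A+O(I).\tag{5}$$
The error terms have a bounded sum by Proposition 1(b).

*Step 1: every action is updated infinitely often.* By (5),
$$W_t:=\sum_a\theta_t(a)+b\log Z_t=\kappa'\sum_{\tau<t}\sum_aA_\tau(a)\mathbf 1\{(s,a)\in\mathcal D_\tau\}+O(1).$$
By (1), the double sum is a martingale with bounded increments. So $W_t\not\to\infty$ almost surely.

Suppose some action is updated finitely often. Its logit is eventually constant, so Lemma 1(a) gives $\sum_t\nu_t/Z_t<\infty$. We apply Lemma 1(a) twice more.

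- For each integer $R$, the event that $s$ appears while $Z_t\le R$ has conditional probability at most $R\nu_t/Z_t$, so it occurs finitely often. Since $Z_t$ is constant between visits, $Z_t\to\infty$.
- The event that $a$ is updated while $\theta_t(a)\le0$ has conditional probability at most $\nu_t/Z_t$, so it occurs finitely often. Since $|F|\le\bar F$, every logit is bounded below.

Consequently $W_t\ge(1+b)\max_a\theta_t(a)-O(1)\to\infty$, a contradiction.

*Step 2: no action is good.* Fix any action $*$ and define
$$\Phi_t=\sum_a\big(\theta_t(a)-\theta_t(*)\big)^++b\big(\log Z_t-\theta_t(*)\big),\qquad B_t=\{a:\theta_t(a)>\theta_t(*)+\bar F\}.$$
Since $b>-1$, $\Phi_t$ is bounded below.

An update of $a\ne*$ changes the $a$-th summand by exactly $F$ if $a\in B_t$, and by at most $F+F^-$ otherwise. By (5), it changes $\Phi$ by at most
$$\kappa'A+CA^-\mathbf 1\{a\notin B_t\}+O(I),\qquad C=c_2\sup g.$$

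Now work on the event that $*$ is good. Along its updates, eventually $F>0$, and $p\to0$ because $I\to0$. So $B_t$ is nonempty at all late updates of $*$. Each of these changes $\Phi$ by at most
$$-F\big(1+b(1-p)\big)+O(I)\le O(I).$$
It follows that the partial sums of the bounded variables
$$Y_t=\sum_{a\ne*}\mathbf 1\{(s,a)\in\mathcal D_t\}\Big[\kappa'A_t(a)+CA_t(a)^-\mathbf 1\{a\notin B_t\}\Big]$$
are bounded below. On the other hand,
$$\mathbb E[Y_t\mid\mathcal F_t]\le\nu_t\Big[-\kappa'\pi_t(*)A_t(*)+C\sum_{a\notin B_t}\pi_t(a)A_t(a)^-\Big].$$

The last sum is $o(\pi_t(*))$. Indeed, a good or tied action outside $B_t$ has $\pi_t(a)\le e^{\bar F}\pi_t(*)$ and $A_t(a)^-\to0$. For a bad action, Step 1 gives $\theta_t(a)-\theta_t(*)\to-\infty$.

Step 1 and Lemma 1(a) also give $\sum_t\nu_t\pi_t(*)=\infty$. Thus the conditional means sum to $-\infty$, and the martingale $\sum_t(Y_t-\mathbb E[Y_t\mid\mathcal F_t])$ tends to $+\infty$. By Lemma 1(c), the event that $*$ is good has probability zero. ∎

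## D Proof of Theorem 2: Necessity

Each iteration below visits one state and draws its action from the policy. If an exceptional event of a construction occurs, the schedule switches to cycling through all states. Every state therefore appears infinitely often on every path. The letters $c,C$ denote positive constants that may change between occurrences.

### D.1 Negative Order

Let $\alpha<0$. Take one state with actions $*,1,2$ of costs $0,\frac14,1$, all leading to the sink. Start with $w_*=w_2=1$ and $w_1=W$ large. We have $ZA(1)=(3w_2-w_*)/4$. By Lemma 2, arbitrarily large $W$ is also reached from the uniform policy with positive probability.

Stop when the total movement of $\theta(*)$ and $\theta(2)$ first exceeds $1/2$. Until then,
$$ZA(1)\ge(3e^{-1/2}-e^{1/2})/4>0,\qquad \pi(1)\ge1/2.$$
So each draw of action $1$ increases $w_1$ by at least $w_1F\ge c$, and the expected wait for such a draw is at most two visits.

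The other two actions have probabilities $O(1/w_1)$, and $pg(p)\le Cp^{1+|\alpha|/2}$. Their expected total movement, up to and including the stopping step, is therefore at most
$$C\sum_{n\ge0}(W+cn)^{-1-|\alpha|/2}.$$
This tends to zero as $W\to\infty$. By Markov's inequality, with probability tending to one we never stop, and the gap stays at least $1/8$.

### D.2 Positive Order

Let $\alpha>0$ and use $\mathcal M(1)$. A round starts with indices $\{i,j\}=\{1,2\}$ and a small $y=y_j$ such that
$$2y\le y_i\le\tfrac12,\qquad L:=\frac{w_j}{w_i}\ge\exp(y^{-3\alpha}),\qquad \frac{w_i}{w_*}\ge y^{-2}.\tag{6}$$

First visit clock $i$ until its reading $y'$ is at most $y/2$. Lemma 3 gives $y'\ge\exp(-y^{-2\alpha})$. Then visit the hub until an action other than $j$ is drawn.

During these visits, $A(j)<0$ and $Z|A(j)|\le2yw_i$, by (4) and (6). As long as $w_j\ge Lw_i/2$, we have $\pi(j)\ge1/2$, so a draw of $j$ lowers $w_j$ by at most $Cyw_i$. Hence $w_j\ge Lw_i/2$ for the first $\lfloor L/(2Cy)\rfloor$ visits.

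Each visit draws $i$ with probability at least $1/(2L)$. So, except with probability $e^{-c/y}$, the round ends within those visits. It ends with $*$ with probability at most $w_*/w_i\le y^2$.

Outside these two exceptional events, $i$ is drawn while $\pi(i)\le2/L$ and
$$A(i)\ge\gamma y/4-y^2\ge\gamma y/8.$$
Its logit rises by at least $cyL^{3\alpha/4}$. Since $y\ge(\log L)^{-1/(3\alpha)}$, for small $y$ the new weights satisfy
$$\log\frac{w_i}{w_j}\ge L^{\alpha/2}\ge\exp(3\alpha y^{-2\alpha})\ge(y')^{-3\alpha},\qquad \frac{w_j}{w_*}\ge\frac L2\ge(y')^{-2}.$$
This is (6) with $i,j$ exchanged and $y'$ in place of $y$.

The value of $y$ at least halves in each round, so the total exceptional probability tends to zero with the initial $y$. On the remaining event, $\pi(*)\le1/2$ after every round. By monotonicity, the gap is always at least $\Delta/2=\gamma/8$.

To reach (6) from the uniform policy, perform four pushes:

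1. Push the free action of clock $1$ until $y_1$ is small.
2. Push hub action $1$.
3. Push the free action of clock $2$ until $y_2\le y_1/2$.
4. Push hub action $2$.

The final $y_2$ does not depend on the hub, so step 2 can be continued until $w_1/w_*\ge y_2^{-2}$. By (4), both hub actions have positive advantage when pushed. Continuing step 4 gives (6) with $j=2$. This finite sequence of draws has positive probability.

### D.3 Order Zero

Let $\alpha=0$, suppose that (2) fails, and put $\psi=1/g$. We write $\mathbf 1$ for the all-ones vector in $\mathbb R^4$ and $|\cdot|$ for the maximum norm.

**Lemma 6 (A Rising Loop).** *There are $c_0>0$ and a $C^2$ curve $\theta^\circ:\mathbb R\to\mathbb R^4$, with $\pi^\circ=\operatorname{softmax}(\theta^\circ)$, such that*
$$\sum_a\psi(\pi_a^\circ)\,\dot\theta_a^\circ=0,\qquad \theta^\circ(\tau+1)=\theta^\circ(\tau)+c_0\mathbf 1.$$

*Proof.* On the open probability simplex in $\mathbb R^4$, define
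$$S=\sum_a\psi(\pi_a),\qquad \Omega=\sum_a\frac{\psi(\pi_a)}{\pi_a}\,d\pi_a,\qquad\omega=\Omega/S.$$
The form $\Omega$ is closed, so $d\omega=-S^{-2}\,dS\wedge\Omega$.

Suppose $d\omega\equiv0$. Then the vectors $\mathbf 1$, $(\psi(\pi_a)/\pi_a)_a$ and $(\psi'(\pi_a))_a$ are linearly dependent at every $\pi$. With $P(p)=(\psi(p)/p,\psi'(p))$, it follows that $P(p_1),P(p_2),P(p)$ are collinear whenever $p_1+p_2+p<1$.

Since $\psi(p)/p\to\infty$ at $0$, we can choose $p_1,p_2$ arbitrarily small with different first coordinates. The resulting lines coincide, because each contains $P(p)$ for all small $p$. So $P((0,1))$ lies on one nonvertical line, say
$$\psi'(p)=r\,\psi(p)/p+r'.$$
The solutions are $\psi=k_1p^r+k_2p$ for $r\ne1$, and $\psi=k_1p+k_2p\log p$ for $r=1$. The condition $\psi=p^{o(1)}$ forces $r=0$ and $k_1>0$. Since also $\psi(1)>0$, this is (2), a contradiction.

By Stokes' theorem, some small circle $\pi^\circ$, suitably oriented and given period $1$, has $\oint\omega=-c_0<0$. Take $\theta^\circ=\log\pi^\circ+z\mathbf 1$, where $\dot z=-\omega(\dot\pi^\circ)$. ∎

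**Following the loop.** For $q\in\mathbb R^4$ and $\pi=\operatorname{softmax}(\theta)$, define the vector field
$$X_q(\theta)_a=\pi_ag(\pi_a)\big(\langle\pi,q\rangle-q_a\big).$$
If $\sum_a\psi(\pi_a)v_a=0$, the choice $q_a=-v_a\psi(\pi_a)/\pi_a$ gives $X_q(\theta)=v$.

We work within distance $1$ of the set $\{\theta^\circ(\tau)+\zeta\mathbf 1:\tau,\zeta\in\mathbb R\}$, with $|v|\le1+\max|\dot\theta^\circ|$. There, $|q|\le\bar q$ for a constant $\bar q$, and the fields $X_q$ are uniformly bounded and Lipschitz. For small $h$, the time-$h$ flow of $X_q$ therefore ends within $C_0h^2$ of $\theta+hv$, with $C_0$ independent of $h$.

Stage $n=0,1,\dots$ starts at a point
$$\theta=\theta^\circ(nh)+\zeta_n\mathbf 1+e,\qquad|e|\le(C_0+1)h^2.\tag{7}$$
Define $v$ by
$$hv=\theta^\circ((n+1)h)-\theta^\circ(nh)-e+\xi\mathbf 1,$$
choosing $\xi$ so that $\sum_a\psi(\pi_a)v_a=0$. By Lemma 6, $\xi=O(h^2)$. Hence $v=\dot\theta^\circ(nh)+O(h)$ is admissible for small $h$. Let $q$ be the corresponding vector.

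Call the stage *successful* if the logits follow the flow of $X_q$ for time $h$ to within $h^2$. Then (7) holds for $n+1$, with $\zeta_{n+1}=\zeta_n+\xi$. Fix $h$ so small that also $|\xi|\le c_0h/2$. After $n$ successful stages, and while the next stage stays within its tolerance,
$$\min_a\theta_a\ge\zeta_0+c_0hn/2-C_1,\tag{8}$$
for a constant $C_1$.

**The MDP.** There are a sink, a clock of cost $1$ with reading $y$, four *dials*, and a hub.

- Dial $i$ has two free actions, leading to the sink and to the clock. Let $x_i$ be the probability of the latter.
- Hub action $*$ is free and leads to the sink.
- Hub action $i\in\{1,2,3,4\}$ costs $1/2$ and leads to dial $i$. Its expected discounted cost is $1/2+\gamma^2x_iy$.

Initially $x_i=1/2$, $y=y_0$ is small, and $\theta(*)=0$. The other hub logits are $\theta^\circ(0)+\zeta_0\mathbf 1$, with $\zeta_0=C_1+2\log(1/y_0)$.

A round consists of $\lceil y^{-1/4}\rceil$ stages, followed by visits to the clock until its reading $y'$ is at most $y/2$. Lemma 3 gives $y'\ge\exp(-y^{-1/8})$.

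As long as the stages succeed and $*$ is not drawn,
$$\pi(*)\le y^2.\tag{9}$$
In the first round, this follows from (8) and the choice of $\zeta_0$. In later rounds it follows from (8) and
$$c_0hy^{-1/4}/2\ge2y^{-1/8}\ge2\log(1/y').$$

**Running a stage.** Compute $q$ as above and put $\bar x=\min_ix_i-(\bar q+1)\sqrt y$. Visit each dial until $x_i\le\bar x+\sqrt y\,q_i$. While $x_i\in[1/4,1/2]$, either draw lowers $x_i$ by $\Theta(y)$. So we obtain
$$x_i=\bar x+\sqrt y\,q_i+O(y).$$
A round lowers $\min_ix_i$ by $O(y^{1/4})$. For small $y_0$, the dials therefore stay in $[1/4,1/2]$ forever.

Now put $\sigma=\gamma^2y^{3/2}$ and visit the hub $\lfloor h/(\kappa\sigma)\rfloor$ times. Let $\pi$ denote the softmax of the four logits other than $\theta(*)$. By (9),
$$A(a)=\sigma\big(\langle\pi,q\rangle-q_a+O(\sqrt y)\big).$$
By Proposition 1, each visit changes these logits by $O(\sigma)$, with conditional mean
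$$\kappa\sigma\big(X_q(\theta)+O(\sqrt y)\big).$$

Stop the stage if $*$ is drawn or the tolerance is exceeded. The stopped martingale part has total variance $O(\sigma)$. Since $h$ is fixed, Doob's inequality and the discrete Grönwall inequality show that, for small $y$, the tolerance is exceeded with probability $O(\sigma)$. By (9), $*$ is drawn with probability $O(y^2/\sigma)=O(\sqrt y)$.

A round is thus exceptional with probability $O(y^{1/4})$, and the total exceptional probability is $O(y_0^{1/4})$. Otherwise (9) holds forever, and the gap at the hub is at least $1/4$. This completes the proof of Theorem 2. ∎

## E Proof of Theorem 3

It suffices to prove the following claim: *almost surely, at each state visited infinitely often, all actions are updated infinitely often.* Indeed, with $\mathcal P$ the transition kernel,
$$\nu_t(s')\ge\gamma\,\nu_t(s)\,\pi_t(a|s)\,\mathcal P(s'|s,a).$$
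So Lemma 1(a) spreads infinite visitation from the support of $\mu$ to all pairs. Lemma 4 or Lemma 5 then gives optimality.

Under (2), the claim is part of Lemma 5. Assume now that $\alpha>0$ and $pg(p)$ is bounded. Put $\beta=\alpha/2$, so that
$$cp^{-\beta}\le g(p)\le C/p.$$
Fix $0<\delta<\beta$ and put $\rho=(1+\delta)/(1+\beta)<1$.

We argue on a fixed sample path, and constants may depend on the path. Lemma 1 is applied to every pair separately, so it does not matter that the labels good, tied and bad depend on the future.

Define
$$d_t=V_\infty-V_t,\qquad n_t(s)=\sum_{\tau<t}\nu_\tau(s),\qquad G(n)=2+\sup_{s,T:\ n_T(s)\le n}\ \sum_{t<T}\nu_t(s)d_t(s).$$
Since $d_t$ is nonincreasing and $\nu_t\le1$,
$$d_t(s)\le2G(m)/m\qquad\text{whenever }n_t(s)>m\ge3.\tag{10}$$

Let $o_t(s)$ be the total probability of the good actions at $s$. Lemmas 4 and 1(a) give $\sum_t\nu_t(s)o_t(s)<\infty$. Tied and bad actions have $A_t(s,a)\le d_t(s)$, so at each state
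$$\sum_a\pi_tA_t^-=\sum_a\pi_tA_t^+\le d_t+Ho_t.\tag{11}$$

*Step 1: a first bound on $G$.* Telescoping gives
$$d_t(s)=-\mathbb E_s^{\pi_t}\sum_k\gamma^kA_\infty(s_k,a_k).$$
The expected number of visits to $s'$ in an episode is at most $H$ times the probability of visiting it. The Markov property at the first visit to $s$ therefore yields
$$\nu_t(s)d_t(s)\le H^2\sum_{(s',a)\text{ bad}}\min\{\nu_t(s),\nu_t(s')\}\,\pi_t(a|s').\tag{12}$$

Let $p_1,p_2,\dots$ be the probabilities of a bad pair at its successive updates. Eventually $F\le-c$ at these updates, so $I\ge cp_k$ and $\sum_kp_k<\infty$. Lemma 1(a) gives $\sum_t\nu_t(s')\pi_t(a|s')^2<\infty$. Applying Cauchy–Schwarz to (12), we obtain $G(n)=O(\sqrt n)$.

*Step 2: the normalizer.* We claim that
$$|\log Z_t(s)|=O\big(G(m)^{1+\delta}\big)\qquad\text{whenever }n_t(s)\le m.\tag{13}$$
Good and bad logits increase only finitely often. For a tied action, the positive part of the increment has conditional mean at most $C\nu_tA_t^+\le C\nu_td_t$, since $pg(p)\le C$. Lemma 1(b) gives the upper bound on $\log Z_t$.

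An update with $F<0$ lowers $\log Z$ by
$$-\log\big(1-p(1-e^F)\big)\le2p|F|\le CA^-.$$
The first inequality follows from $-\log(1-x)\le2x$ when $p\le1/2$, and from the bound $|F|$ on the left side when $p>1/2$. Now (11) and Lemma 1(b) give the lower bound.

*Step 3: bad updates are few.* Let a bad pair $(s',a)$ be updated $B$ times while $n_t(s')\le m$. Since $\sum_t\nu_t(1+n_t)^{-2}<\infty$, Lemma 1(a) shows that $\pi_t(a|s')\ge c(1+n_t(s'))^{-2}$ at all its updates. By (13), its logit just before the $B$-th update is at least $-O(G(m)^{1+\delta}+\log m)$.

By Jensen's inequality and $\sum_kp_k<\infty$, the same logit is at most
$$C-c\sum_{k<B}p_k^{-\beta}\le C-c(B-1)^{1+\beta}.$$
Hence
$$B=O\big(G(m)^\rho+(\log m)^{1/(1+\beta)}\big).\tag{14}$$

*Step 4: improving the bound on $G$.* Sum (12) over $t<T$, where $n_T(s)\le n$, and split according to whether $n_t(s')\le m$. The first part is bounded by (14) and Lemma 1(a). In the second part, (11) gives $\pi_t(a|s')=O(d_t(s')+o_t(s'))$ for large $t$, and (10) applies. Thus, for all $m,n\ge3$,
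$$G(n)\le C\Big[G(m)^\rho+(\log m)^{1/(1+\beta)}+\frac{n\,G(m)}m\Big].\tag{15}$$

Choose $r\in(1,1/\rho)$ and put $m=n^r$. By Step 1, $\ell=\limsup_n\log G(n)/\log n$ lies in $[0,1/2]$. By (15),
$$\ell\le\max\{\rho r\ell,\ 1-r(1-\ell)\}.$$
If $\ell>0$, both terms are smaller than $\ell$. So $\ell=0$, and the last term in (15) is bounded.

Let $J(n)=\log\max\{1,\ G(n)/(\log n)^{1/(1+\beta)}\}$. Then (15) gives $J(n)\le C+\rho J(n^r)$. Iterating $k$ times,
$$J(n)\le C/(1-\rho)+O\big((\rho r)^k\log n\big).$$
Letting $k\to\infty$ shows that $G(n)=O((\log n)^{1/(1+\beta)})$.

*Step 5: exploration.* At a state visited infinitely often, $n_t\to\infty$. By (13) and Step 4,
$$\log Z_t=O\big((\log n_t)^\rho\big)=o(\log n_t).$$
An action updated finitely often would have an eventually constant logit, and hence $\pi_t(a)\ge c/(1+n_t)$. Then $\sum_t\nu_t\pi_t(a)=\infty$, contradicting Lemma 1(a). This proves the claim. ∎

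## F Supplementary Related Works

**Convergence of PPO-Clip.** The classifier framework, the EMDA update, statewise improvement and the use of limiting advantages are taken from Huang et al. (2024), who build on Agarwal et al. (2021). The sufficiency half of Theorem 1 is a modest extension of their argument. Jin et al. (2024), Döring et al. (2026) and Su et al. (2026) prove stationarity guarantees for the ratio objective. Dai et al. (2026) prove global guarantees with regularization and a fully supported initial distribution. These four works allow estimated advantages, which we do not. They keep the ratio classifier fixed.

**Exploration by on-policy updates.** With $K=1$ and $g(p)=1/p$, our update is the stochastic natural policy gradient step of Mei et al. (2022). Theorem 2 shows that their state-sampling condition cannot be weakened to infinite visitation of states. Theorem 3 shows that episodes remove the need for a fully supported initial distribution.

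Chung et al. (2021) exhibit premature commitment caused by the choice of baseline, whereas our counterexamples use the exact value baseline. Mei et al. (2024) and Robertson et al. (2025) prove automatic exploration for softmax policy gradient in bandits and finite-horizon MDPs. Step 1 of Lemma 5 adapts the conserved sum of logits used in that line of work and by Agarwal et al. (2021).

**Smoothing and update order.** The weight $1/(p+\lambda)$ is the implicit-exploration weight of Kocák et al. (2014) and Neu (2015), introduced for regret bounds in adversarial bandits. Here the affine denominator is forced by convergence. Williams and Baird (1993) give failures of asynchronous policy iteration that rely on stale values, while our values are exact and monotone. Producing net motion from closed loops, as in Lemma 6, is a classical idea in nonholonomic control (Montgomery 2002).
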